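# The Context-Tree Weighting Method: Entropy Without Redundancy Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— We first give a short proof of Willems' theorem that infinite-depth context-tree weighting compresses every binary stationary ergodic source to its entropy with probability one. We let the sequence length tend to infinity before descending the context tree. The weighting recursion then reduces to two inequalities between rates, and neither tree models nor a redundancy bound for the estimator are needed. Then, independently, we recover the finite-length redundancy bounds for tree sources with their original constants. The estimate needed there comes from convolving two binomial distributions.**

***Index Terms*— Context-tree weighting, individual redundancy, Krichevsky–Trofimov estimator, stationary ergodic sources, universal source coding.**

## I. Introduction

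Context-tree weighting, due to Willems, Shtarkov, and Tjalkens [13], assigns to every context the average of two probabilities. One treats the symbols following that context as memoryless. The other splits these symbols according to one more symbol of the past. In [12], Willems removed the limit on the context length and the need for an initial context. His main conclusion [12, Theorem 3] is that the resulting code achieves entropy for every binary stationary ergodic source.

That conclusion is derived in [12] from a finite-length redundancy analysis. Here we obtain it directly from the definition of the code and the ergodic theorem. Section II describes the code, and Section III contains the whole proof. Section IV, which is not needed for that proof, treats the finite-length results [12, Theorems 1 and 2].

We write $x_1^T$ for $x_1x_2\cdots x_T$, $l(s)$ for the length of a string $s$, and $\lambda$ for the empty string. All logarithms are binary.

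## II. The Infinite-Depth Weighting Method

### A. Counts and Estimates

The *context* at time $t$ is $\cdots\varepsilon\varepsilon x_1\cdots x_{t-1}$, where $\varepsilon$ stands for an unavailable symbol. A *node* is a finite string $s$ over $\{0,\varepsilon,1\}$, and its children are $0s$, $\varepsilon s$, and $1s$. It is *visited* at time $t$ if it is a suffix of the context at that time.

Given $x_1^T$, let $a_s$ and $b_s$ count the visits $t\le T$ to $s$ with $x_t=0$ and $x_t=1$, respectively. For binary $s$, these are just the numbers of occurrences of $s0$ and $s1$ in $x_1^T$. With $n_s\triangleq a_s+b_s$ we have

$$n_\lambda=T,\qquad n_s=n_{0s}+n_{\varepsilon s}+n_{1s}. \tag{1}$$

A node containing $\varepsilon$ is visited at most once, since the position of its last $\varepsilon$ determines $t$. A binary node is visited only at times $t>l(s)$. Hence only finitely many nodes have $n_s\ge2$.

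The Krichevsky–Trofimov estimator [9] is given by $P_e(0,0)=1$ and

$$P_e(a+1,b)=\frac{a+\frac12}{a+b+1}P_e(a,b),\qquad P_e(a,b+1)=\frac{b+\frac12}{a+b+1}P_e(a,b). \tag{2}$$

### B. Weighting

*Definition 1 ([12, Definition 2]):* The weighted probability of node $s$ is

$$P_w^s\triangleq\begin{cases}\frac12P_e(a_s,b_s)+\frac12P_w^{0s}P_w^{\varepsilon s}P_w^{1s},&\text{if } n_s\ge2\\[2pt] 2^{-n_s},&\text{if } n_s\le1.\end{cases} \tag{3}$$

The sequence $x_1^T$ is encoded arithmetically with coding probability $P_w^\lambda$, so its codeword length satisfies

$$L(x_1^T)<\log\frac1{P_w^\lambda}+2. \tag{4}$$

The routine check that this defines a code is in the Appendix.

Observe that the first line of (3) also holds when $n_s\le1$. In that case $P_e(a_s,b_s)$ and, by (1), the product over the children both equal $2^{-n_s}$. Therefore every binary node satisfies

$$P_w^s=\tfrac12P_e(a_s,b_s)+\tfrac12\,2^{-n_{\varepsilon s}}P_w^{0s}P_w^{1s},\qquad n_{\varepsilon s}\in\{0,1\}. \tag{5}$$

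## III. Reaching the Entropy of Stationary Ergodic Sources

Consider a binary stationary ergodic source $X_1,X_2,\ldots$. For a binary string $s$, let $p(s)\triangleq\Pr\{X_1^{l(s)}=s\}$ and

$$h(s)\triangleq\sum_{x:\,p(sx)>0}p(sx)\log\frac{p(s)}{p(sx)}.$$

The sum of $h(s)$ over $s\in\{0,1\}^d$ is $H(X_{d+1}|X_1^d)$. Its limit as $d\to\infty$ is the source entropy $H_\infty(X)$.

We use the ergodic theorem [2] in the same form as [12] does: for each nonempty binary string $w$, the number of occurrences of $w$ in $X_1^T$, divided by $T$, tends to $p(w)$ with probability one.

*Theorem 1 ([12, Theorem 3]):* For every binary stationary ergodic source, the code of Section II satisfies

$$\limsup_{T\to\infty}\frac{L(X_1^T)}{T}\le H_\infty(X)\quad\text{with probability one.}$$

*Proof:* There are countably many strings. So, with probability one, every $w$ has limiting frequency $p(w)$, and no $w$ with $p(w)=0$ ever occurs. Fix such a source sequence, and define the *rate* of a binary node $s$ as

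$$r(s)\triangleq\limsup_{T\to\infty}\frac1T\log\frac1{P_w^s}\ \ge 0.$$

By (2), each occurrence of $s0$ multiplies $P_e(a_s,b_s)$ by the current value of $(a_s+\frac12)/(a_s+b_s+1)$. If $p(s0)=0$, there are no such factors. Otherwise they converge to $p(s0)/p(s)>0$, so the average of their logarithms converges to $\log\bigl(p(s0)/p(s)\bigr)$, and there are $Tp(s0)+o(T)$ of them up to time $T$. The same reasoning applies to $s1$. Hence

$$\lim_{T\to\infty}\frac1T\log\frac1{P_e(a_s,b_s)}=h(s). \tag{6}$$

By (5), we have $P_w^s\ge\frac12P_e(a_s,b_s)$ and $P_w^s\ge\frac14P_w^{0s}P_w^{1s}$. Constant factors do not affect rates, so

$$r(s)\le h(s)\qquad\text{and}\qquad r(s)\le r(0s)+r(1s). \tag{7}$$

Apply the second inequality at depths $0,\ldots,d-1$ and the first at depth $d$. Together with (4), this gives

$$\limsup_{T\to\infty}\frac{L(x_1^T)}T\le r(\lambda)\le\sum_{s\in\{0,1\}^d}r(s)\le\sum_{s\in\{0,1\}^d}h(s)=H(X_{d+1}|X_1^d).$$

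Now let $d\to\infty$. □

## IV. Redundancy for Finite Sequence Lengths

### A. The Estimator

For finite $T$, the limit (6) must be replaced by an inequality. Let $\gamma(z)\triangleq z$ for $0\le z<1$ and $\gamma(z)\triangleq\frac12\log z+1$ for $z\ge1$. This function is concave, because its two concave pieces meet at $z=1$ and the slope drops there. The following bound is known from [13]. We derive it from the fact that convolution cannot increase the largest probability of a distribution.

*Lemma 1:* For all integers $a,b\ge0$ and all $\theta\in[0,1]$, with $0^0=1$,

$$P_e(a,b)\ge2^{-\gamma(a+b)}(1-\theta)^a\theta^b.$$

*Proof:* Let $n=a+b$. The case $n=0$ is trivial. Otherwise we may take $\theta=b/n$, which maximizes $q\triangleq(1-\theta)^a\theta^b$.

Let $B_m$ be the binomial distribution with parameters $m$ and $\theta$. The largest value of $B_n$ is $B_n(b)$. This is clear if $ab=0$. If $ab>0$, the ratio $B_n(k)/B_n(k-1)=(n-k+1)b/(ka)$ is above one for $k\le b$ and below one for $k>b$. Therefore

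$$\binom{2n}{2b}q^2=B_{2n}(2b)=\sum_kB_n(k)B_n(2b-k)\le B_n(b)=\binom nb q.$$

Multiplying out (2), and then using this inequality, we find

$$P_e(a,b)=\frac{(2a)!\,(2b)!}{4^n\,a!\,b!\,n!}=P_e(n,0)\frac{\binom nb}{\binom{2n}{2b}}\ge P_e(n,0)\,q. \tag{8}$$

Finally,

$$P_e(n,0)^2=\prod_{k=1}^n\Bigl(1-\frac1{2k}\Bigr)^2\ge\frac14\prod_{k=2}^n\Bigl(1-\frac1k\Bigr)=\frac1{4n}=2^{-2\gamma(n)}.\qquad\square$$

### B. Tree Sources

A *model* $\mathcal S$ is a finite set of binary strings containing exactly one suffix of every left-infinite binary sequence. It is the leaf set of a binary tree with $2|\mathcal S|-1$ nodes. The tree source with parameters $\Theta_{\mathcal S}=(\theta_s)_{s\in\mathcal S}$ emits a one with probability $\theta_s$ whenever its past ends in $s\in\mathcal S$.

Write $P_a=P_a(x_1^T|x_{-\infty}^0,\mathcal S,\Theta_{\mathcal S})$ for the probability that this source emits $x_1^T$ after the binary past $x_{-\infty}^0$. Let

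$$\Delta=\Delta_{\mathcal S}(x_1^T)\triangleq T-\sum_{s\in\mathcal S}n_s$$

be the number of times at which no node of $\mathcal S$ is visited.

*Theorem 2 ([12, Theorem 2]):* For every tree source $(\mathcal S,\Theta_{\mathcal S})$, every past $x_{-\infty}^0$, and every $x_1^T$,

$$L(x_1^T)-\log\frac1{P_a}<2|\mathcal S|-1+|\mathcal S|\,\gamma\Bigl(\frac{T-\Delta}{|\mathcal S|}\Bigr)+\Delta+2. \tag{9}$$

*Proof:* We may assume $P_a>0$. Put $K_s\triangleq2^{n_s}P_w^s$. When we multiply (5) by $2^{n_s}$ and use (1), the $\varepsilon$-child disappears:

$$K_s=\tfrac12\,2^{n_s}P_e(a_s,b_s)+\tfrac12K_{0s}K_{1s}.$$

Keep the first term at the leaves of $\mathcal S$ and the second at its internal nodes. Each node contributes one factor $\frac12$, so

$$2^TP_w^\lambda=K_\lambda\ge2^{-(2|\mathcal S|-1)}\,2^{T-\Delta}\prod_{s\in\mathcal S}P_e(a_s,b_s).$$

On the other hand, $P_a$ is the product of $\prod_{s\in\mathcal S}(1-\theta_s)^{a_s}\theta_s^{b_s}$ and $\Delta$ further probabilities, each at most one. Lemma 1 now gives

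$$\log\frac{P_a}{P_w^\lambda}\le2|\mathcal S|-1+\Delta+\sum_{s\in\mathcal S}\gamma(n_s).$$

Concavity of $\gamma$ and (4) yield (9). □

### C. Finite Depth

The method of depth $D$ sets $P_w^s=P_e(a_s,b_s)$ for $l(s)=D$ and uses the first line of (3) for $l(s)<D$. Induction from depth $D$ toward the root shows that $P_w^s=2^{-n_s}$ whenever $n_s\le1$. Thus (5) holds for $l(s)<D$.

For a model of depth at most $D$, the last proof therefore applies, except that leaves at depth $D$ contribute no factor $\frac12$. The term $2|\mathcal S|-1$ in (9) becomes

$$\Gamma_D(\mathcal S)=|\mathcal S|-1+|\{s\in\mathcal S:l(s)\ne D\}|,$$

which proves [12, Theorem 1].

## V. Some Remarks

Both theorems are Willems', and his proof of Theorem 1 is the closest to ours. It bounds the coding probability in terms of model cost and missing contexts [12, (13), (14), (20)], and passes to counts based on the actual past [12, (21)]. It then quotes the estimator bound from [13], sums it by concavity, and controls the remainder [12, (22)–(29)]. In Section III, (6) and (7) replace all of these steps. We keep from [12] the use of string frequencies and the comparison with $H(X_{d+1}|X_1^d)$.

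That comparison is older than context-tree weighting. Ryabko [10] showed that a mixture over Markov orders achieves entropy almost surely; see also Algoet [1]. Dębowski [5] gives general criteria that deduce universality from bounds on codeword lengths. To use such a criterion here, one would first have to establish the bound, and this is the work that Section III avoids.

No such bound is concealed in (6), which uses only the convergence of the predictions. For example, modify (2) so that, after $n\ge1$ equal symbols and no others, the unseen symbol gets probability $2^{-n}$. This estimator spends at least $n$ bits on $0^n1$, so it satisfies no version of Lemma 1 with a sublinear function in place of $\gamma$. Its predictions have the same limits as before, however. Hence (6) and the proof of Theorem 1 remain valid for it.

The separate ingredients have precedents. Convergence of empirical Markov predictions is a standard tool in universal prediction; see, for example, Györfi, Lugosi, and Morvai [6]. The inequalities (7) are a one-sided limiting form of the context-tree maximizing recursion [11]. The quantity $K_s$ is a gambler's capital at even odds, in the manner of Kelly [7].

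In Section IV, keeping one term per node and applying concavity follow [12] and [13]. Kontoyiannis [8] gives bounds of this kind for larger alphabets and other weights. Inequality (8) is also known; see Davisson *et al.* [4] and Csiszár and Shields [3]. Our changes to the finite-length argument are the convolution proof of (8), which we have not seen elsewhere, and the normalization that removes the case analysis for missing contexts.

## Appendix
## The Weighted Probabilities Define a Code

We include the standard argument, following [13]. We claim that

$$P_w^s(x_1^t0)+P_w^s(x_1^t1)=P_w^s(x_1^t) \tag{10}$$

for every suffix $s$ of $\varepsilon x_1^t$. The node $\varepsilon x_1^t$ is first visited at time $t+1$, so for this node (10) reads $\frac12+\frac12=1$. Now move toward the root, using the first line of (3), which holds at every node. The estimator satisfies $P_e(a+1,b)+P_e(a,b+1)=P_e(a,b)$. The visited child satisfies (10) by induction, and the other two children do not change. This proves the claim.

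Since $P_w^\lambda=1$ for the empty sequence, $P_w^\lambda$ is a positive probability distribution on $\{0,1\}^T$ for every $T$. For the method of depth $D$, the same induction starts at the visited node of depth $D$.

Partition $[0,1)$, in lexicographic order, into intervals of lengths $P_w^\lambda(x_1^T)$. Let $L(x_1^T)=\lceil\log(1/P_w^\lambda(x_1^T))\rceil+1$. The interval of $x_1^T$ has length at least $2\cdot2^{-L(x_1^T)}$, so it contains a dyadic interval of length $2^{-L(x_1^T)}$. These dyadic intervals are disjoint, and their binary addresses form a prefix code satisfying (4).
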